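# Cross-Scale Dependence in Locally Stationary Wavelet Processes Is Identified for Every Compactly Supported Orthonormal Wavelet but Haar

Claude

*Autonomous unpublished manuscript*

## Abstract

A common factor that acts on several wavelet scales makes those scales dependent, whereas the classical theory of locally stationary wavelet processes requires them to be uncorrelated. We solve the resulting identification problem. For every compactly supported orthonormal wavelet except Haar, each entry of an unrestricted cross-scale spectrum is a finite linear combination of local autocovariances. For Haar, no off-diagonal entry is identified, and we describe the ambiguity exactly. Outside the Haar case we also prove that the normalized cross-correlation wavelets form a Riesz sequence. We then obtain the minimax rate of estimation, uniformly over all pairs of scales; it is governed by the Sobolev exponent of the wavelet. As a consequence, the factors of a wavelet factor model can be recovered up to one rotation, with no condition linking the two dimensions of the panel.

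## 1 Introduction

Factor models summarize a large panel of time series by a few common shocks (Chamberlain & Rothschild, 1983; Forni, Hallin, Lippi, & Reichlin, 2000). Over long periods the response to these shocks changes, which has led to locally stationary factor models (Motta, Hafner, & von Sachs, 2011). The response may also differ between the short and the long run. Lafontaine (2022) captures both features by imposing a factor structure on the amplitudes of a locally stationary wavelet (LSW) process (Nason, von Sachs, & Kroisandt, 2000; Park, Eckley, & Ombao, 2014). One factor then drives several scales, with a separate loading at each.

That work leaves two problems open. It excludes spectral power between different scales, and notes that this restriction should be lifted before any empirical use. It also observes that non-decimated wavelets are redundant, so that its estimated factors inherit the non-identifiability of the wavelet coefficients. Both problems lead to one question: *if the scales may be arbitrarily dependent, do the autocovariances still determine the wavelet spectrum?*

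For uncorrelated scales, uniqueness is due to Nason et al. (2000); see also Cardinali and Nason (2017) on the associated inner product operator. The cross-correlation wavelets that govern the dependent case appear in Fryzlewicz (2003) and Killick, Knight, Nason, and Eckley (2020). Koch (2015), which we know through Lafontaine (2022), studies cross-scale spectra and periodograms. The closest work is Wu, Knight, and Ombao (2026). They use the Haar wavelet and show that the autocovariance of the observed process determines a *banded* spectrum, in which only scales a bounded distance apart interact. They also give consistent estimators.

In this paper we answer the question for all compactly supported orthonormal wavelets, with infinitely many scales and no banding. The answer is positive with exactly one exception, the Haar wavelet (Theorem 1). In all other cases we determine, up to constants, the conditioning of the problem (Theorem 2) and its statistical difficulty (Theorem 3). We then recover the factors (Theorem 4).

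The proofs borrow several known tools:

- the link between autocorrelation wavelets and dyadic interpolation (Saito & Beylkin, 1993);
- transfer operators (Eirola, 1992; Villemoes, 1992; Cohen & Daubechies, 1996);
- pole counting as used for Mahler equations (Nishioka, 1996);
- the IMS localization formula (Cycon, Froese, Kirsch, & Simon, 1987), with the classical logarithmic cutoff in the plane.

The main new ingredient is a rigidity property, Lemma 2, which fails only for Haar.

Section 2 defines the process and Section 3 the factor model. Section 4 gives the estimators, Section 5 the theorems and Section 6 some examples. Section 7 concludes. All proofs are in the appendices.

**Notations.** A real sequence is identified with $a(z)=\sum_t a[t]z^t$, and $\bar a(z)=a(1/z)$. We write $\langle a,b\rangle=\sum_t a[t]b[t]$. The $\ell^2$ and $\ell^1$ norms are $\|a\|$ and $\|a\|_1$, and $\|a\|_{(b)}^2=\sum_{|t|\le b}a[t]^2$. The space $\mathcal P_b$ consists of the Laurent polynomials with exponents in $[-b,b]$. We set $(Da)[t]=a[2t]$ and $(Ua)(z)=a(z^2)$. Integrals over $z=e^{i\omega}$, $|\omega|\le\pi$, use normalized measure. For matrices, $\|\cdot\|$ is the Frobenius norm and a prime denotes transposition. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes two-sided bounds with such constants.

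## 2 Multivariate Locally Stationary Wavelet Process

Let $H(z)=\sum_{t=0}^d h_tz^t$, with $h_0h_d\neq0$, be the real low-pass filter of a compactly supported orthonormal multiresolution analysis. Thus $d$ is odd, $H(1)=\sqrt2$, and $|H(z)|^2+|H(-z)|^2=2$ on the circle. The scaling function $\varphi$ has orthonormal integer translates. By Cohen's criterion (Daubechies, 1992, §6.3), this implies:

**(Co)** If $\xi\ne0$ is periodic under squaring and $H(-\xi^{2^i})=0$ for all $i\ge0$, then $\xi=1$.

The Haar wavelet is the case $d=1$. Put $G(z)=-z^dH(-1/z)$ and
$$\phi_j(z)=\prod_{i=0}^{j-1}H(z^{2^i}),\qquad \psi_j(z)=\phi_{j-1}(z)\,G(z^{2^{j-1}}),\qquad \Psi_{jl}=\psi_j\bar\psi_l .$$
The $\psi_j$, $j\ge1$, are the usual discrete wavelets, all starting at index $0$, with $j=1$ the finest scale. They are orthonormal and have degree $d(2^j-1)$. The $\Psi_{jl}$ are the cross-correlation wavelets.

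We observe, for $t=0,\dots,T-1$, the $N$-dimensional process with mean-square representation
$$X_t=\sum_{j\ge1}\sum_{k\in\mathbb Z}\zeta_{j,k}\,\psi_j[k-t],\qquad \mathrm E\,\zeta_{j,k}=0,\qquad \mathrm E\,\zeta_{j,k}\zeta_{l,k'}'=\delta_{kk'}S_{jl}(k/T).\tag{2.1}$$
The *cross-scale spectrum* $(S_{jl}(x))_{j,l\ge1}$, $x\in\mathbb R$, is a positive semidefinite array of $N\times N$ blocks with $\sum_j\operatorname{tr}S_{jj}(x)<\infty$. The local autocovariance is
$$c(x,\tau)=\lim_{J\to\infty}\sum_{j,l\le J}S_{jl}(x)\Psi_{jl}[\tau].\tag{2.2}$$
The limit exists because the spectrum is trace class and the matrix $(\Psi_{jl}[\tau])_{j,l}$ is a contraction.

Write $H=((1+z)/2)^pq$ with $q(-1)\ne0$, so that $p\ge1$ is the number of vanishing moments. Let $\lambda_*$ be the spectral radius of $\mathcal Lf=D(q\bar qf)$ on $\mathcal P_d$, and put
$$s=p-\log_4\lambda_*,\qquad w_{jl}=2^{(j\wedge l)/2}\,2^{-s|j-l|},\qquad \nu_{jl}=\frac{2^{j+l}}{w_{jl}^2}=2^{j\vee l}\,4^{s|j-l|}.$$
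The number $s$ is the critical Sobolev exponent of the wavelet (Eirola, 1992; Villemoes, 1992). Our proofs use only its definition.

Since $\sum_j2^{-j}|\psi_j|^2=1$ almost everywhere, the spectrum $S_{jl}=2^{-j}\delta_{jl}I_N$ gives white noise. We therefore normalize by $\rho_{jl}=2^{(j+l)/2}S_{jl}$. For $M\ge2$, let $\mathcal C(M)$ be the class of processes (2.1) with jointly Gaussian amplitudes such that, for all series $u,v$:

**C1.** The matrix $(\rho^{(u,u)}_{jl}(x))_{j,l}$ has operator norm at most $M$ for every $x$.

**C2.** The Lipschitz constants satisfy $\sum_{j,l}\operatorname{Lip}(\rho^{(u,v)}_{jl})\le M$.

## 3 Wavelet Factor Model

Following Lafontaine (2022), the factor model takes
$$\zeta_{j,k}=\Lambda_j(k/T)F_k+\varepsilon_{j,k},\qquad\text{so that}\qquad S_{jl}=\Lambda_j\Lambda_l'+\Sigma_{jl},\tag{3.1}$$
where $\Sigma_{jl}$ is the cross-scale spectrum of the errors. If the factors are pervasive at two scales $j\neq l$, then $\Lambda_j\Lambda_l'$ has operator norm of order $N$. Weakly dependent errors cannot cancel it. Cross-scale power is therefore unavoidable in this model.

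### 3.1 Assumptions

Fix $x\in(0,1)$ and known integers $K$ and $J$.

**F.** The factors $F_k$ are independent $N(0,I_K)$ vectors.

**L1.** $\Lambda_j=0$ for $j>J$. All entries of the loadings are bounded by $M$ and are $M$-Lipschitz.

**L2.** $N^{-1}\Lambda_j(x)'\Lambda_l(x)\to\Gamma_{jl}$, and $\Gamma(z)=\sum_{j,l\le J}\Gamma_{jl}\Psi_{jl}(z)$ is nonsingular at some point of the circle.

**E.** The errors are centered, Gaussian, independent of the factors and independent over $k$. The array $(2^{(j+l)/2}\Sigma_{jl})$ satisfies C2, and at all times has norm at most $M$ on $\ell^2\otimes\mathbb R^N$.

For $K=1$, the nonsingularity in L2 only asks that the factor be pervasive at some scale. For larger $K$ it excludes, for instance, two factors that load through the same vector at different scales. The panel would then contain only one filtered combination of them.

## 4 Estimation

### 4.1 Cross-scale spectrum

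Theorem 1 provides finite filters $\eta_{jl}$, depending only on the wavelet, that are biorthogonal to all the $\Psi_{j'l'}$. With $k=\lfloor xT\rfloor$ and $n=\lceil T^{2/3}\nu_{jl}^{1/3}\rceil$, define
$$\widehat S_{jl}(x)=\frac1n\sum_{t=k}^{k+n-1}\sum_\tau\eta_{jl}[\tau]\,X_tX_{t+\tau}',\qquad \widehat\rho_{jl}=2^{(j+l)/2}\widehat S_{jl}.\tag{4.1}$$
The estimate is set to zero if it requires an observation outside the sample. No truncation of the set of scales is involved.

### 4.2 Wavelet factor model

Let $\widehat{\mathbb S}$ be the symmetric part of the $NJ\times NJ$ matrix $(\widehat S_{jl}(x))_{j,l\le J}$. Let the columns of $\widehat\Lambda$ be its $K$ leading orthonormal eigenvectors, multiplied by the square roots of the positive parts of their eigenvalues. The $N\times K$ blocks $\widehat\Lambda_j$ of this matrix estimate the loadings at all scales jointly.

With $m=\lceil\log(N\wedge T)\rceil$, minimize
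$$\frac1N\sum_{|t|\le m}\Big\|X_{k+t}-\sum_{j\le J}\sum_i\widehat\Lambda_jf_i\,\psi_j[i-t]\Big\|^2+\frac1m\sum_i\|f_i\|^2\tag{4.2}$$
over sequences $f_i\in\mathbb R^K$. The estimate $\widehat F_k$ is the component $f_0$ of the minimizer.

## 5 Identification and asymptotic theory

The first two theorems need no distributional or smoothness assumption. Their constants depend only on the wavelet.

**Theorem 1.** *(i) If the wavelet is not Haar, there are filters $\eta_{jl}\in\mathcal P_{C2^{j\vee l}}$ such that, for all $j,l,j',l'\ge1$,*
$$\langle\eta_{jl},\Psi_{j'l'}\rangle=\delta_{jj'}\delta_{ll'},\qquad\|\eta_{jl}\|\le C/w_{jl}.$$
*Hence every cross-scale spectrum is given by the finite sums*
$$S_{jl}(x)=\sum_\tau\eta_{jl}[\tau]\,c(x,\tau).$$

*(ii) For the Haar wavelet, two spectra $S,\widetilde S$ have the same local autocovariance at $x$ if and only if there are symmetric matrices $M_1,M_2,\dots$ with*
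$$S_{jl}(x)-\widetilde S_{jl}(x)=(1-\delta_{jl})\,2^{-|j-l|/2}M_{j\wedge l}\qquad\text{for all }j,l.$$

*Proof.* See Appendix C. □

No nonzero array in (ii) is banded, in agreement with Wu et al. (2026). Part (ii) shows that their banding assumption cannot simply be dropped.

**Theorem 2.** *If the wavelet is not Haar, then for all finitely supported scalar arrays $S$,*
$$\Big\|\sum_{j,l}S_{jl}\Psi_{jl}\Big\|^2\asymp\sum_{j,l}2^{j\wedge l}\,4^{-s|j-l|}\,S_{jl}^2 .$$
*In particular, $\{\Psi_{jl}/\|\Psi_{jl}\|\}_{j,l\ge1}$ is a Riesz sequence in $\ell^2(\mathbb Z)$.*

*Proof.* See Appendix C. □

After diagonal scaling, the $J^2\times J^2$ inner product matrix of the cross-correlation wavelets thus has a condition number bounded independently of $J$. The theorem also shows that the norm bound in Theorem 1 has the best possible order.

**Theorem 3.** *Fix $x\in(0,1)$ and $M\ge2$. If the wavelet is not Haar, then*
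$$\inf_{\widetilde\rho}\ \sup_{\mathcal C(M)}\mathrm E\big(\widetilde\rho-\rho^{(u,v)}_{jl}(x)\big)^2\asymp\min\Big\{1,\Big(\frac{2^{j\vee l}\,4^{s|j-l|}}{T}\Big)^{2/3}\Big\},$$
*where the infimum is over all estimators. The constants do not depend on $N,T,j,l,u,v$, and (4.1) attains the rate.*

*For the Haar wavelet and $j\ne l$, the minimax risk is at least $c/\max(j,l,\log T)$.*

*Proof.* See Appendix C. □

Outside the Haar case, a pair of scales can be estimated consistently exactly when $\nu_{jl}=o(T)$. Condition C1 rules out the exact ambiguity of the Haar wavelet, but even then no polynomial rate is possible.

**Theorem 4.** *Suppose that the wavelet is not Haar and that F, L1, L2 and E hold. Let $N,T\to\infty$ in any manner, and let $k=\lfloor xT\rfloor$. There is a random orthogonal matrix $R$, the same at all scales, such that*
$$\max_{j\le J}\frac{\|\widehat\Lambda_j-\Lambda_j(x)R\|}{\sqrt N}=O_p(T^{-1/3}+N^{-1}),\qquad\|\widehat F_k-R'F_k\|\xrightarrow{p}0 .$$

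*Proof.* See Appendix C. □

## 6 Examples

For Haar, $\sum_j2^{-j/2}\psi_j=1$ in $\ell^2$. The amplitudes $\zeta_{j,k}=2^{-j/2}F_k$ therefore give $X_t=F_t$. Independent Gaussian amplitudes of variance $2^{-j}$ give the same white noise. Every pair of scales has coherence one in the first representation and zero in the second.

For the Daubechies wavelet with two vanishing moments, $q\bar q=4-z-z^{-1}$. Hence $\mathcal L1=4$ and $s=1$. The dependence between scale $j$ and the finest scale can be estimated consistently if and only if $8^j=o(T)$. For the power at scale $j$ itself, the condition is $2^j=o(T)$. Smoother wavelets make distant scales harder to compare.

## 7 Conclusion

Uncorrelated scales are not needed to identify the wavelet spectrum, provided that the Haar wavelet is avoided. The full cross-scale spectrum has a finite inversion formula, is stably determined, and can be estimated at the minimax rate. It ties the loadings at different scales to a single rotation and thereby makes the factors recoverable.

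Throughout, amplitudes at different shifts are uncorrelated, so serially correlated factors are not covered. We claim no optimal rate in Theorem 4.

## Appendix A Derivation of estimators

A *series* means a formal Laurent series with finitely many negative powers. Put $\mathcal Ha=D(\bar Ha)$ and $\mathcal Ga=D(\bar Ga)$. We use $D(a\,Ub)=b\,Da$ and the standard filter identities
$$D(H\bar H)=D(G\bar G)=1,\qquad D(H\bar G)=0,\qquad H\bar H+G\bar G=2 .$$
Perfect reconstruction and orthogonality read
$$a=G\,U\mathcal Ga+H\,U\mathcal Ha,\qquad D(a\bar b)=\mathcal Ha\,\overline{\mathcal Hb}+\mathcal Ga\,\overline{\mathcal Gb},\tag{A.1}$$
the second for Laurent polynomials. Also $\mathcal G\psi_j=\delta_{j1}$ and $\mathcal H\psi_j=\psi_{j-1}$, where $\psi_0=0$.

Let $\mathcal W$ be the finite linear span of the $\psi_j$. Let $\mathcal W^*\supset\mathcal W$ be the space of series $a$ such that $\mathcal G\mathcal H^ma$ is constant for every $m\ge0$. Iterating (A.1) gives, for $a\in\mathcal W^*$,
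$$a=\sum_{j\le m}\langle a,\psi_j\rangle\psi_j+\phi_m\,U^m\mathcal H^ma .\tag{A.2}$$

Define
$$\Delta f=D\big(z^d(f-H\bar H\,UDf)\big),\qquad Q=D(z^dH\bar G),\qquad B=D\big(z^d(G\bar G-H\bar H)\big).$$
Then $Q(z^2)=-H(z)H(-z)$, so $Q$ is a polynomial of degree $d$ divisible by $(1-z)^p$. The polynomial $B$ has degree at most $d$, and $B(1)=-2$. Substituting (A.1) yields
$$\Delta(a\bar b)=Q\,\mathcal Ha\,\overline{\mathcal Gb}+z^d\bar Q\,\mathcal Ga\,\overline{\mathcal Hb}+B\,\mathcal Ga\,\overline{\mathcal Gb},\qquad\Delta1=B/2.\tag{A.3}$$

For a finitely supported scalar array $S$, not necessarily symmetric, put
$$f_S=\sum_{j,l}S_{jl}\Psi_{jl},\quad a_l=\sum_{i\ge1}S_{l+i,l}\psi_i,\quad b_l=\sum_{i\ge1}S_{l,l+i}\psi_i,\quad\sigma_l=\sum_{j\ge l}S_{jj}.$$
Let $\theta_{jl}=S_{jl}$ for $j\neq l$, and $\theta_{ll}=S_{ll}-\sigma_l/2$. Then
$$\sigma_1=f_S[0],\qquad\sigma_{l+1}=\sigma_l/2-\theta_{ll}.\tag{A.4}$$
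Transposing $S$ replaces $f_S$ by $\bar f_S$.

**Lemma 1.** *For every $l\ge1$,*
$$\Delta D^{l-1}(f_S-f_S[0])=Qa_l+z^d\bar Q\,\bar b_l+\theta_{ll}B.$$

*Proof.* By (A.1), $D^{l-1}(f_S-f_S[0])=\sum_{j,i\ge l}S_{ji}\Psi_{j-l+1,i-l+1}-\sigma_l$. Apply (A.3) to each term. □

From here to the end of Appendix B the wavelet is not Haar, so $d\ge3$.

**Lemma 2.** *Elements of $\mathcal W^*$ have no negative powers. Every element of $\mathcal W^*$ that is the expansion of a rational function belongs to $\mathcal W$.*

*Proof.* Let $a\in\mathcal W^*$ and $a^{(m)}=\mathcal H^ma$. There are constants $\alpha_m$ with
$$a^{(m)}(z)=\alpha_mG(z)+H(z)\,a^{(m+1)}(z^2).\tag{A.5}$$
If the lowest exponent of $a^{(m)}$ is negative, that of $a^{(m+1)}$ is half of it. This cannot continue forever, which proves the first claim.

Now let $a$ be rational. Every $a^{(m)}$ is rational, because
$$2a^{(m+1)}(z^2)=(\bar Ha^{(m)})(z)+(\bar Ha^{(m)})(-z).\tag{A.6}$$
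Let $\deg$ denote the degree of the numerator minus that of the denominator. By (A.5), $2\deg a^{(m+1)}\le\max(\deg a^{(m)}-d,0)$. Thus $\deg a^{(m)}\le0$ for large $m$.

Let $Z_m\subset\mathbb C\setminus\{0\}$ be the set of poles of $a^{(m)}$. Equations (A.5) and (A.6) show that $Z_{m+1}=\{\xi^2:\xi\in Z_m\}$. The cardinality of $Z_m$ is therefore eventually constant. From then on, $\xi\in Z_m$ implies $-\xi\notin Z_m$. But $a^{(m+1)}(z^2)$ has a pole at $-\xi$, so (A.5) forces $H(-\xi)=0$.

The same holds for all successive squares of $\xi$. They form a finite set, and by (Co) they reach $1$. Hence $Z_m\subset\{1\}$ for large $m$. Considering (A.5) at $z=-1$ then shows that the pole at $1$ eventually has order at most $p$.

For large $m$, therefore, $a^{(m)}$ lies in the space $\mathcal N$ of those $b\in\mathcal W^*$ with
$$b[t]=\pi(t)+\gamma\,\delta_{t0}\quad(t\ge0),$$
where $\gamma\in\mathbb R$ and $\pi$ is a polynomial of degree less than $p$. By (A.2), it suffices to prove that $\mathcal N=\{0\}$.

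By the first claim, $\mathcal H$ preserves $\mathcal N$ and acts on it by
$$(\pi,\gamma)\mapsto\Big(\sum_ih_i\,\pi(2\cdot+i),\ h_0\gamma\Big).$$
On the space of all pairs, this map has the distinct real eigenvalues $h_0$ and $2^{i+1/2}$, $0\le i<p$. So if $\mathcal N\ne\{0\}$, it contains an eigenvector $b$ with $\pi=0$ or with $\gamma=0$.

If $\pi=0$, then $1\in\mathcal W^*$, and (A.1) gives $1=h_dG+h_0H$. Taking norms gives $h_0^2+h_d^2=1$. Hence $H=(1+z^d)/\sqrt2$, which violates (Co) at a primitive $d$-th root of unity.

If $\gamma=0$, the vanishing moments give $\mathcal Gb=\langle b,G\rangle=0$. Then $b$ is a multiple of $H\,Ub$, so $\deg b=-d$. Since $(1-z)^pb$ is a nonzero polynomial, $d\le p$. Thus $H=\sqrt2((1+z)/2)^d$, whose positive coefficients contradict $\sum_th_th_{t+2}=0$. □

**Lemma 3.** *(a) For each $n\ge0$ there is a finitely supported $v_n$, with $v_n[0]=0$, such that $\theta_{l+n,l}=\langle v_n,D^{l-1}f_S\rangle$ for all $l$ and $S$.*

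*(b) Let $P\neq0$ be a polynomial and $b\ge1$ an integer. There is $n_0$ with the following property. For $A_k\in\mathcal W$, $|k|\le b$, each coefficient of $\mathcal H^{n_0}A_k$ is a fixed finite linear combination of the coefficients of exponent greater than $b$ of $P\sum_kz^{-k}A_k$.*

*Proof.* We use a fact from linear algebra. If a finitely supported linear form on $\mathbb R^I$ vanishes on the common kernel of a family of such forms, it is a finite combination of them. This holds because $\mathbb R^I$ is the algebraic dual of the space of these forms. Among power series, $\mathcal W^*$ is such a common kernel.

(a) Suppose that $a\in\mathcal W^*$ and that $Qa$ has no exponent greater than $d$. Then $a$ is rational of degree at most $0$. Lemma 2 gives $a=0$, since nonzero elements of $\mathcal W$ have degree at least $d$. Hence each coefficient of any $a\in\mathcal W$ is a fixed finite combination of the $(Qa)[\tau]$, $\tau>d$.

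By Lemma 1, the coefficients of $a_l$ are therefore finite combinations of those of $D^{l-1}(f_S-f_S[0])$, with weights independent of $l$. This covers $\theta_{l+n,l}=\langle a_l,\psi_n\rangle$ for $n\ge1$. The same holds for $b_l$ by transposition, and then for $\theta_{ll}$ because $B\ne0$.

(b) Choose $n_0$ with $2^{n_0}>2b$. Suppose that $A_k\in\mathcal W^*$ and that all the coefficients in question vanish. It suffices to show that $\mathcal H^{n_0}A_k=0$.

The series $\sum_kz^{-k}A_k$ is rational. By (A.2), so is $\sum_kz^{-k}U^{n_0}\mathcal H^{n_0}A_k$. The summands of the latter occupy different residue classes modulo $2^{n_0}$. Averaging over roots of unity shows that each is rational. So each $A_k$ is rational, and belongs to $\mathcal W$ by Lemma 2.

Write $\sum_kz^{-k}A_k=\sum_nP_n\psi_n$ with $P_n=\sum_k\langle A_k,\psi_n\rangle z^{-k}$. Suppose that the last nonzero $P_n$ has $n>n_0$. Since $\deg\psi_n-\deg\psi_{n-1}>2b$, the top term of $P_n\psi_n$ cannot cancel, and its exponent exceeds $b$. Multiplication by $P$ does not lower the top exponent, so this is a contradiction. □

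## Appendix B Technical Lemmas

Let $\Phi(y)=\int_{\mathbb R}\varphi(v)\varphi(v-y)\,dv$. This function is continuous and compactly supported, and $\Phi(k)=\delta_{k0}$ for integers $k$. The refinement equation and orthonormality give
$$(\phi_n\bar\phi_n)[\tau]=\Phi(2^{-n}\tau).\tag{B.1}$$

**Lemma 4.** *For fixed $b$, uniformly in $n\ge0$ and $P\in\mathcal P_b$,*
$$\|P(1-z)^p\phi_n\|\asymp2^{-sn}\|P\|.$$
*Moreover, $0<s<p$ and $|h_0|<2^{-s}$.*

*Proof.* Call points $z_0,\dots,z_n$ of the circle a chain if $z_i^2=z_{i-1}$ and $q(z_i)\ne0$ for $i\ge1$. Then $\mathcal L^nf(z_0)$ is a combination, with positive weights, of the values $f(z_n)$ over all chains from $z_0$. Every chain can be extended, since $q(z)$ and $q(-z)$ never vanish together.

At least two chains of $d+1$ steps start from each point. Otherwise the only one has $q(-z_i)=0$ for $1\le i\le d+1$, so two of these $z_i$ coincide. This gives a periodic orbit, which must be $\{1\}$ by (Co). That contradicts $q(-1)\neq0$.

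The number of distinct endpoints thus tends to infinity, uniformly in $z_0$. Hence a fixed power of $\mathcal L$ maps every nonzero nonnegative element of $\mathcal P_{2b}$ to a strictly positive function.

Apply Brouwer's theorem to $f\mapsto\mathcal Lf/(\mathcal Lf)[0]$ on $\{f\in\mathcal P_d:f\ge0,\ f[0]=1\}$. It gives an eigenfunction $e$, which is strictly positive by the above. Since $\mathcal L$ is a positive operator, the eigenvalue is $\lambda_*$. By compactness, $\mathcal L^n(P\bar P)\asymp\lambda_*^n\|P\|^2$ on the circle for large $n$. Now
$$\|P(1-z)^p\phi_n\|^2=4^{-pn}\int|1-z|^{2p}\,\mathcal L^n(P\bar P).$$
This proves the first claim for large $n$. The remaining $n$ follow from equivalence of norms.

We have $\lambda_*e(1)=e(1)+\frac12q(-1)^2e(-1)$, so $\lambda_*>1$ and $s<p$. Also $\|(1-z)\phi_n\|^2=2-2\Phi(2^{-n})\to0$, so $s>0$.

The last claim is equivalent to $q(0)^2<\lambda_*$. Apply the arithmetic-geometric mean inequality to the two terms of $\mathcal Le$, take logarithms and integrate. Together with Jensen's formula, this gives
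$$\log\lambda_*\ge\int\log|q|^2\ge\log q(0)^2 .$$
Suppose that both are equalities. Then $|q|^2e=q(0)^2\,Ue$, and $q$ has no zero in the open disc. By the Fejér–Riesz theorem, $e=|E|^2$ for a real polynomial $E$ with no zero in the closed disc.

The polynomials $qE$ and $q(0)UE$ have no zero in the open disc, equal moduli on the circle and equal values at $0$. They therefore coincide. It follows that $a=1/((1-z)^pE)$ satisfies $H\,Ua=h_0a$. Thus $\mathcal Ga=0$ and $\mathcal Ha=a/h_0$. So $a$ is a rational element of $\mathcal W^*$ with a pole, contrary to Lemma 2. □

**Lemma 5.** *There are $n_1$ and $C$ such that, for $A_k\in\mathcal W$, $y=Q\sum_{|k|\le d}z^{-k}A_k$ and $n>n_1$,*
$$\sum_k\langle A_k,\psi_n\rangle^2\le C\,4^{sn}\sum_{2d<\tau\le C2^n}y[\tau]^2 .$$

*Proof.* Use Lemma 3(b) with $P=1$ and $b=5d$. It gives $n_1$ and a polynomial $\mu$, all of whose exponents exceed $5d$, such that
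$$\langle z^tA,\mu\rangle=\delta_{t0}\langle A,\psi_{n_1}\rangle\qquad(A\in\mathcal W,\ |t|\le5d).$$
Put $m=n-n_1$, $\alpha_k=\langle A_k,\psi_n\rangle$ and $V=Q\phi_m\sum_k\alpha_kz^{-k}$. The exponents of $V\,U^m\mu$ lie in $(d2^m+d,\ C2^n]$.

Expand each $A_k$ by (A.2). The scales $j\le m$ contribute to $y$ only at exponents up to $d2^m+d$. Also $D^m(z^{-k}Q\phi_m\bar V)\in\mathcal P_{2d}$. Therefore
$$\langle y,V\,U^m\mu\rangle=\sum_k\big\langle D^m(z^{-k}Q\phi_m\bar V)\,\mathcal H^mA_k,\ \mu\big\rangle=\sum_k\alpha_k\langle z^{-k}Q\phi_m,V\rangle=\|V\|^2 .$$
Since $\|V\,U^m\mu\|\le\|\mu\|_1\|V\|$, Cauchy–Schwarz gives $\|V\|^2\le C\sum_{2d<\tau\le C2^n}y[\tau]^2$. As $(1-z)^p$ divides $Q$, Lemma 4 gives $\|V\|^2\ge c\,4^{-sm}\sum_k\alpha_k^2$. □

Let $\mathcal E$ be the linear span of all $P$, $Pa$ and $P\bar a$ with $P\in\mathcal P_d$ and $a\in\mathcal W$. This space will contain what remains of the fine scales after local averaging.

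**Lemma 6.** *There are $r\ge2$ and $C$ such that, for all $S$, all $g\in f_S+\mathcal E$ and all $n\ge0$,*
$$|\theta_{r+n,r}|\le C\,2^{sn}\|g\|_{(C2^n)}.$$

*Proof.* Complete $\psi_1$ to a basis $\psi_1,V_1,\dots,V_{2d}$ of $\mathcal P_d$. Changing the first row and column of $S$ does not affect $\theta_{jl}$ for $j,l\ge2$. After such a change,
$$g=f_S+\sum_\iota(Y_\iota\bar V_\iota+V_\iota\bar Z_\iota)+P,\qquad Y_\iota,Z_\iota\in\mathcal W,\quad P\in\mathcal P_d.\tag{B.2}$$
Call a $\mathcal W$-valued linear function $A$ of $(S,Y,Z,P)$ *readable* if both of the following hold:

- each $A[t]$ is a fixed finite combination of coefficients of $g$;
- $|\langle A,\psi_n\rangle|\le C2^{sn}\|g\|_{(C2^n)}$ for all $n$.

The first property implies the second on any bounded range of $n$. Readability is preserved by linear combinations and by $\mathcal H$.

The operators $\mathcal H$ and $\mathcal G$ preserve $\mathcal P_d$, and $\mathcal G$ maps $\mathcal W$ to constants. So (A.1), (A.3) and Lemma 1 show that, at exponents greater than $2d$, $\Delta D^{i-1}g$ agrees with
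$$Q\sum_{|k|\le d}z^{-k}A_{ik},\qquad A_{ik}=\delta_{k0}\,a_i+\sum_\iota(\mathcal G\mathcal H^{i-1}V_\iota)[k]\ \mathcal H^iY_\iota .$$
Apply Lemma 3(b), with the polynomial $Q$ and $b=2d$, and Lemma 5. They give $n_0$ such that $\mathcal H^{n_0}A_{ik}$ is readable for each fixed $i$ and $k$.

By Lemma 2, $\mathcal P_d\cap\mathcal W^*=\mathbb R\psi_1$. Hence the forms $V\mapsto(\mathcal G\mathcal H^{i-1}V)[k]$ with $k\ne0$ span the dual of $\operatorname{span}(V_\iota)$. Those with $i\le i_0$ suffice, for some $i_0$. Thus $\mathcal H^{i_0}Y_\iota$ is a fixed combination of the $\mathcal H^{i_0-i}A_{ik}$ with $i\le i_0$ and $k\ne0$. So $\mathcal H^{n_2}Y_\iota$ is readable, where $n_2=n_0+i_0$. The same argument applied to $\bar g$ shows that $\mathcal H^{n_2}Z_\iota$ is readable.

By (A.2) and (B.2), each $f_S[\tau]$ with $|\tau|\ge d2^{n_2}+d$ is now a fixed finite combination of coefficients of $g$. Choose $r$ with $2^{r-1}\ge d2^{n_2}+d$. By Lemma 3(a), each $\theta_{r+n,r}$ is such a combination too. This proves the claim for $n\le n_0$. For $n>n_0$, use
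$$\theta_{r+n,r}=\langle A_{r0},\psi_n\rangle-\sum_\iota\langle V_\iota,\psi_r\rangle\langle\mathcal H^rY_\iota,\psi_n\rangle$$
and the readability of $\mathcal H^{n_0}A_{r0}$ and $\mathcal H^rY_\iota$. □

For $\alpha=(j,l)$ and $\beta=(j',l')$, let
$$\operatorname{dist}(\alpha,\beta)=\max\big(|j\wedge l-j'\wedge l'|,\ |j\vee l-j'\vee l'|\big).$$

**Lemma 7.** *We have $|\langle\Psi_\alpha,\Psi_\beta\rangle|\le C\,w_\alpha w_\beta\,2^{-c\operatorname{dist}(\alpha,\beta)}$.*

*Proof.* The estimates below are unchanged by transposition, so take $j\ge l$.

*Frequency localization.* Let $\Omega_i=\{2^{-i-1}\pi<|\omega|\le2^{-i}\pi\}$, $i\ge0$. For $i\le n$ we have $\phi_n=\phi_i\,U^i\phi_{n-i}$ and $|\phi_i|^2\le2^i$. By Lemma 4,
$$\int_{\Omega_i}|\phi_n|^2\le\int_{\Omega_0}|\phi_{n-i}|^2\le C4^{-s(n-i)}.$$
The final bound is trivial for $i>n$. Since $|G|^2\le2$ and $G$ vanishes to order $p$ at $1$,
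$$\int_{\Omega_i}|\psi_j|^2\le C4^{-s(j-i)},\qquad|\psi_l(e^{i\omega})|^2\le C2^l\min(1,|2^l\omega|^{2p}).\tag{B.3}$$
Thus $\int_{\Omega_i}|\Psi_{jl}|^2\le Cw_{jl}^2\,4^{-\min(s,p-s)|i-l|}$. Cauchy–Schwarz on each $\Omega_i$ gives the claimed decay in the smaller indices. It also gives $\|\Psi_\alpha\|\le Cw_\alpha$.

*Time localization.* We claim that
$$\|\Psi_{jl}\|_{(d2^n)}\le Cw_{jl}2^{-c(j-n)}\qquad(n<j).\tag{B.4}$$
For $t\le2d$ we have $|\psi_i[t]|\le C|h_0|^i$, because all but boundedly many factors of $\psi_i$ contribute only their constant term.

If $l\le n<j$, write $\Psi_{jl}=\phi_n\bar\psi_l\,U^n\psi_{j-n}$. Only the $\psi_{j-n}[t]$ with $t\le2d$ affect the lags $|\tau|\le d2^n$. The frequency estimates give $\|\phi_n\bar\psi_l\|\le C2^{l/2-s(n-l)}$. So the left side of (B.4) is at most $Cw_{jl}(2^s|h_0|)^{j-n}$.

If $n<l$, the same expansion at level $l$ gives $|\Psi_{jl}[\tau]|\le C|h_0|^{j-l}$ for $|\tau|\le d2^l$; this bound is trivial when $j=l$. The left side of (B.4) is then at most $Cw_{jl}2^{-(l-n)/2}(2^s|h_0|)^{j-l}$.

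Since $2^s|h_0|<1$ by Lemma 4, (B.4) follows. If the larger index of $\beta$ is $n$, then $\Psi_\beta\in\mathcal P_{d2^n}$. So (B.4) gives the decay in the larger indices. Take the better of the two bounds. □

## Appendix C Main Theorems

### Proof of Theorem 1

(i) The restrictions to $[0,1]$ of the integer translates of $\Phi$ span a finite-dimensional space of continuous functions. Riemann sums of $g^2$ converge uniformly on its unit sphere. Hence
$$g(0)^2\le C2^{-m}\sum_{0\le t<2^m}g(2^{-m}t)^2$$
on this space, for all $m\ge0$. So there is $\kappa_m$, supported in $[0,2^m)$, with $\|\kappa_m\|^2\le C2^{-m}$ and $\sum_t\kappa_m[t]\,g(2^{-m}t)=g(0)$ on the space.

Put $E_mf=D^m(\bar\kappa_mf)$. By (B.1), $E_m(\phi_m\bar\phi_m)=1$. Cauchy–Schwarz on disjoint blocks gives
$$\|E_mf\|_{(b)}\le C2^{-m/2}\|f\|_{(2^m(b+1))}.$$
The operator acts on the cross-correlation wavelets as follows.

- If $j,l>m$, then $E_m\Psi_{jl}=\Psi_{j-m,l-m}$.
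- If $j>m\ge l$, then $E_m\Psi_{jl}=\psi_{j-m}E_m(\phi_m\bar\psi_l)$, and the second factor lies in $\mathcal P_d$.
- If $l>m\ge j$, then likewise $E_m\Psi_{jl}\in\bar\psi_{l-m}\mathcal P_d$.
- If $j,l\le m$, then $E_m\Psi_{jl}\in\mathcal P_d$.

Hence $E_mf_S\in f_{S^{(m)}}+\mathcal E$, where $S^{(m)}_{jl}=S_{j+m,l+m}$. For $j\ge l\ge r$, Lemma 6 with $m=l-r$ gives
$$|\theta_{jl}|\le Cw_{jl}^{-1}\|f_S\|_{(C2^j)}.\tag{C.1}$$
For $l<r$, the same bound follows from Lemmas 1 and 5 when $j-l>n_1$, and from Lemma 3(a) otherwise. By (A.4),
$$|\sigma_{l+1}|\le2^{-l}|f_S[0]|+\sum_{i\le l}2^{i-l}|\theta_{ii}|\le C2^{-l/2}\|f_S\|_{(C2^l)}.$$
So (C.1) also holds for $S_{ll}=\sigma_l-\sigma_{l+1}$. Transposition covers $j<l$.

We have shown that $S_{jl}$ is a linear function, of norm at most $C/w_{jl}$, of the restriction of $f_S$ to $|\tau|\le C2^{j\vee l}$. Let $\eta_{jl}$ be its representing vector of least norm. The inversion formula follows because a finite sum commutes with the limit (2.2).

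(ii) For Haar, $Q=(z-1)/2=-z\bar Q$ and $B=-(1+z)$. Take two spectra with the same local autocovariance, and let $S$ now denote the $(u,v)$ entry of their difference. Lemma 1 and (A.4) pass coefficientwise to the limit of the truncations, with $a_l,b_l\in\ell^2$.

The left side of Lemma 1 vanishes. Its exponents greater than $1$ show that $a_l[t]$ is constant for $t\ge1$, hence zero there. Thus $a_l$ is a constant, and by transposition so is $b_l$. The identity becomes
$$(a_l-b_l)(z-1)/2=\theta_{ll}(1+z),$$
so $a_l=b_l$ and $\theta_{ll}=0$. By (A.4) the diagonal of $S$ vanishes. Also $S_{l+i,l}=S_{l,l+i}=\langle a_l,\psi_i\rangle=2^{-i/2}a_l$. This is the stated form, and each $M_l$ is symmetric because spectra satisfy $S_{lj}=S_{jl}'$.

Conversely, Haar satisfies $\sqrt2\phi_{i-1}=\phi_i+\psi_i$ and $\phi_l\bar\psi_l+\psi_l\bar\phi_l=0$. Telescoping gives
$$\sum_{l<i\le J}2^{-(i-l)/2}(\Psi_{il}+\Psi_{li})=-2^{-(J-l)/2}(\phi_J\bar\psi_l+\psi_l\bar\phi_J).\tag{C.2}$$
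Since $\phi_J$ is constant on its support and $\psi_l$ sums to zero, $|(\phi_J\bar\psi_l)[\tau]|\le|\tau|2^{-(J+l)/2}$. The $M_l$ are bounded because both spectra are. So the truncated sums in (2.2) differ by $O(J|\tau|2^{-J})$, which tends to zero. □

### Proof of Theorem 2

Let $A$ be any finite principal submatrix of $(\langle\Psi_\alpha,\Psi_\beta\rangle/(w_\alpha w_\beta))$. By Lemma 7,
$$\sum_\gamma|A_{\beta\gamma}|\big(1+\operatorname{dist}(\beta,\gamma)^2\big)\le C.\tag{C.3}$$
Schur's test gives the upper bound.

By Theorem 1, every vector $y$ satisfies $\max_\alpha y_\alpha^2\le C\,y'Ay$. Let $Av=\lambda v$, normalized so that $v_\alpha=1=\max_\beta|v_\beta|$. For $L\ge3$ put
$$r_\beta=\operatorname{dist}(\alpha,\beta),\qquad\chi_\beta=\Big(1-\frac{\log(1+r_\beta)}{\log L}\Big)_+,\qquad y_\beta=\chi_\beta v_\beta .$$
Since $y_\alpha=1$ and $A$ is symmetric,
$$c\le y'Ay=\lambda\sum_\beta\chi_\beta^2v_\beta^2-\frac12\sum_{\beta,\gamma}A_{\beta\gamma}(\chi_\beta-\chi_\gamma)^2v_\beta v_\gamma .$$
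The first sum is at most $CL^2$. In the second, suppose $r_\beta\le r_\gamma$. Then $\chi_\beta-\chi_\gamma$ vanishes unless $r_\beta<L$, and
$$|\chi_\beta-\chi_\gamma|\le\frac{\operatorname{dist}(\beta,\gamma)}{(1+r_\beta)\log L}.$$
There are $O(1+i)$ indices with $r_\beta=i$, so $\sum_{r_\beta<L}(1+r_\beta)^{-2}\le C\log L$. With (C.3), we obtain
$$c\le C\lambda L^2+C/\log L .$$
Fixing $L$ large gives a positive lower bound on $\lambda$ that depends only on the wavelet. □

### Proof of Theorem 3

Write $\nu=\nu_{jl}$. Constants may now depend on $M$ and $x$.

*Upper bound.* If the estimate is set to zero, then $\nu\ge cT$, and the risk is at most $M^2$ by C1. Otherwise $\nu\le T$. Put $j^*=j\vee l$ and $\eta=2^{(j+l)/2}\eta_{jl}$. By Theorem 1,
$$\|\eta\|^2\le C\nu,\qquad\|\eta\|_1\le C2^{j^*/2}\|\eta\|\le C\nu .$$

By C1 and $\sum_j2^{-j}|\psi_j|^2=1$, the covariance matrix of each series has operator norm at most $M$. The same bound follows for the cross-covariance matrices. The estimator is a Gaussian bilinear form whose matrix has squared Frobenius norm $\|\eta\|^2/n$. Its variance is therefore at most $2M^2\|\eta\|^2/n\le C\nu/n$.

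For the bias, omit the superscript $(u,v)$. The inversion formula gives
$$\sum_\tau\eta[\tau]\,\mathrm EX_t^{(u)}X^{(v)}_{t+\tau}-\rho_{jl}(\tfrac tT)=\sum_{a,b}\sum_i\Big(S_{ab}(\tfrac{t+i}T)-S_{ab}(\tfrac tT)\Big)\psi_a[i]\,(\eta\psi_b)[i].$$
Nonzero terms have $0\le i\le C\min(2^a,2^{b\vee j^*})\le C2^{(a+(b\vee j^*))/2}$. So the $(a,b)$ term is at most
$$CT^{-1}\operatorname{Lip}(\rho_{ab})\,2^{((b\vee j^*)-b)/2}\,\|\eta\psi_b\| .$$
Use $\|\eta\psi_b\|\le\|\eta\|_1$ if $b\ge j^*$, and $\|\eta\psi_b\|\le2^{b/2}\|\eta\|$ otherwise. In both cases the term is at most $C\operatorname{Lip}(\rho_{ab})\,\nu/T$. By C2 the total bias is at most $C(\nu+n)/T$. The choice of $n$ gives a risk of at most $C(\nu/T)^{2/3}$.

*Lower bound.* We use Le Cam's two-point method (Tsybakov, 2009, §2.3–2.4). If two laws have bounded Kullback–Leibler divergence and their parameters differ by $\delta$, the minimax squared risk is at least $c\delta^2$. Our first law is white noise, $\rho=I$. The divergence of $N(0,I+E)$ from it is at most $\|E\|^2$ when $\|E\|\le1/2$.

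By symmetry assume $j\ge l$. Fix a smooth function $b$ supported in $[-1,1]$, with $0\le b\le1=b(0)$. For a small constant $c_0$, put
$$n=\max(\nu,T^{2/3}\nu^{1/3}),\qquad\delta=c_0\sqrt{\nu/n}.$$
Add $\delta\,b(T(y-x)/n)$ to the entry $\rho^{(u,v)}_{jl}(y)=\rho^{(v,u)}_{lj}(y)$. Since $\delta\le c_0$ and $\delta T/n\le c_0$, the new process belongs to $\mathcal C(M)$.

Let $\beta(\xi)=\sum_kb((k-xT)/n)e^{ik\xi}$. By Parseval's identity, the change $E$ in the covariance matrix of the sample satisfies
$$\|E\|^2\le C\delta^22^{-j-l}\iint|\beta(\xi)|^2\,|\psi_j(e^{i\omega})|^2\,|\psi_l(e^{i(\omega-\xi)})|^2 .$$
We have $\int|\beta|^2\le Cn$. Taking $p$-th differences of the coefficients gives $\int|\xi|^{2p}|\beta|^2\le Cn^{1-2p}$. By (B.3) and $0<s<p$,
$$|\psi_l(e^{i(\omega-\xi)})|^2\le C2^l\big(\min(1,|2^l\omega|^{2p})+|2^l\xi|^{2p}\big),\qquad\int|\psi_j|^2\min(1,|2^l\omega|^{2p})\le C4^{-s(j-l)}.$$
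Since $n\ge2^j$, it follows that
$$\|E\|^2\le C\delta^2n\,2^{-j}\big(4^{-s(j-l)}+(2^l/n)^{2p}\big)\le C\delta^2n/\nu=Cc_0^2 .$$
As $\delta^2=c_0^2\min(1,(\nu/T)^{2/3})$, the lower bound follows.

*Haar.* Let $j>l$, $J=\max(j,\lceil\log_2T\rceil)$ and $\delta=c_0/\sqrt J$. Starting from $\rho=I$, set $\rho_{il}^{(u,v)}=\rho_{li}^{(u,v)}=\delta$ for $l<i\le J$, and do the same for $(v,u)$. This perturbation is constant in time and has operator norm at most $Cc_0$. The process therefore remains in $\mathcal C(M)$.

By (C.2) and $\|\phi_J\bar\psi_l\|\le2^{l/2}$, the $(u,v)$ covariance sequence changes by at most $2\delta2^{-J/2}$ in $\ell^2$. Thus $\|E\|^2\le CT\delta^22^{-J}\le Cc_0^2$, and the risk is at least $c/J$. □

### Proof of Theorem 4

The process belongs to $\mathcal C(M')$ for a fixed $M'$. Let $\Lambda$ stack $\Lambda_1(x),\dots,\Lambda_J(x)$. Theorem 3, (3.1) and Assumption E give
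$$\|\widehat{\mathbb S}-\Lambda\Lambda'\|_{\rm op}=O_p(NT^{-1/3}+1).$$
By Weyl's inequality, $\widehat\Lambda\widehat\Lambda'-\Lambda\Lambda'$ has operator norm at most twice as large. Its rank is at most $2K$, so its Frobenius norm has the same order.

The limit $\sum_j\Gamma_{jj}$ of $\Lambda'\Lambda/N$ is positive definite, since a null vector would be annihilated by every $\Gamma(z)$. Lemma 5.4 of Tu et al. (2016) states that
$$\min_{R'R=I}\|\widehat\Lambda-\Lambda R\|^2\le\frac{\|\widehat\Lambda\widehat\Lambda'-\Lambda\Lambda'\|^2}{2(\sqrt2-1)\,\lambda_{\min}(\Lambda'\Lambda)}.$$
This proves the first claim. Replacing $\widehat\Lambda$ by $\widehat\Lambda R'$ in (4.2) replaces $\widehat F_k$ by $R\widehat F_k$. We may therefore assume that $R=I$.

Define $\mathcal B_m$ on $\ell^2(\mathbb Z;\mathbb R^K)$ by
$$(\mathcal B_mf)_t=N^{-1/2}\sum_{j\le J}\sum_i\Lambda_j(x)f_i\,\psi_j[i-t],\qquad|t|\le m,$$
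and define $\widehat{\mathcal B}_m$ in the same way from $\widehat\Lambda$. In operator norm, $\mathcal B_m$ is bounded and $\widehat{\mathcal B}_m-\mathcal B_m$ is $O_p(T^{-1/3}+N^{-1})$.

Let $Y=N^{-1/2}(X_{k+t})_{|t|\le m}$. Let $\mathbf F=(F_{k+i})$ for $-m\le i\le m+d2^J$, extended by zero. By L1,
$$Y=\mathcal B_m\mathbf F+N^{-1/2}e+O_p(m^{3/2}/T),$$
where the idiosyncratic part $e$ has covariance at most $MI$ by E. Hence $\|Y\|=O_p(\sqrt m)$ and $\|\mathcal B_m'e\|=O_p(\sqrt m)$.

The minimizer of (4.2) is $(\widehat{\mathcal B}_m'\widehat{\mathcal B}_m+m^{-1}I)^{-1}\widehat{\mathcal B}_m'Y$, and the inverse has norm at most $m$. With $Z=(I+m\mathcal B_m'\mathcal B_m)^{-1}$, the resolvent identity gives
$$\widehat F_k-F_k=-(Z\mathbf F)_0+O_p\big(m^3(T^{-1/3}+N^{-1/2})\big).$$
The remainder tends to zero by the choice of $m$. Since $0\le Z\le I$, we have $\mathrm E\|(Z\mathbf F)_0\|^2\le\operatorname{tr}Z_{00}$.

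The operators $\mathcal B_m'\mathcal B_m$ increase with $m$. For fixed $m_0$ and $\lambda>0$, L2 therefore gives
$$\limsup\operatorname{tr}Z_{00}\le\operatorname{tr}\big[(I+\lambda\mathcal A_{m_0})^{-1}\big]_{00},\qquad\mathcal A_{m_0}=\lim_N\mathcal B_{m_0}'\mathcal B_{m_0}.$$
As $m_0\to\infty$, $\mathcal A_{m_0}$ converges strongly to the convolution operator with symbol $\Gamma(z)$. The right side thus tends to $\int\operatorname{tr}(I+\lambda\Gamma)^{-1}$. By L2, $\det\Gamma$ is a nonzero Laurent polynomial, so $\Gamma$ is positive definite almost everywhere. By dominated convergence, the integral tends to zero as $\lambda\to\infty$. □
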